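# Confidence Regions of Minimax Expected Size in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the size of the *minimax expected size* (MES) confidence set without any assumption on the shape of the parameter space. Its logarithm equals the largest conditional entropy of the parameter given the data, up to an error of the order of the square root of the effective number of parameters. For a linear Gaussian model whose $p$-dimensional parameter lies in an arbitrary convex body, we construct a Monte Carlo procedure with exact coverage whose expected volume, for large $p$, is within a factor $(1+\epsilon)^p$ of minimax. Testing a parameter value takes a number of flat-prior posterior draws that depends only on $\epsilon$ and the confidence level. Confidence sets of asymptotically minimax radius can therefore be computed in polynomial time. For ellipsoidal constraints we evaluate the minimax radius explicitly, and show that chi-square and likelihood ratio regions can be exponentially too large.

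## 1 Introduction

Physical constraints on a parameter can shrink a confidence set substantially. With many parameters, two basic questions arise: how small can a valid confidence set be, and can a set of that size be computed? This paper answers the first question for general Gaussian models and a broad class of sampling models, and the second for linear Gaussian models with convex constraints. Both answers are asymptotically exact on the scale of the *radius* of the set, the $p$th root of its expected volume.

Pratt (1961) related the expected size of a confidence set to the power of the tests it inverts. Evans et al. (2005) showed that the MES procedure inverts tests against a least favorable mixture, and found that mixture for a scalar normal mean in a short interval. Schafer and Stark (2007), hereafter SS, approximate the mixture by simulation over a polytope $\Gamma$ of priors. They prove convergence, without a rate, to the $\Gamma$-minimax risk. Elliott et al. (2015) use related iterations for testing, and Aradillas Fernández et al. (2025) and Aradillas Fernández (2026) obtain rates on finite grids. A grid cannot settle the high-dimensional problem: Section 5 shows that even for a ball, exponentially many points are needed to get the minimax radius right.

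Convex constraints have also been studied under other criteria. Pinsker (1980) found the sharp asymptotic quadratic risk over ellipsoids, and Donoho (1994) gave nearly minimax intervals for one linear functional. Neykov (2022) determined the quadratic risk over any bounded convex set up to constants, with an intractable estimator. Neykov (2025) gave efficient estimators for certain convex bodies, up to logarithmic factors. Batlle et al. (2025) calibrate confidence regions in constrained inverse problems. Gao et al. (2025) use the radius scale for the different problem of learning a high-probability set from a sample. We know of no earlier sharp characterization or efficient construction of MES sets for general convex constraints.

Our approach is to replace the search for a least favorable prior by the maximization of a conditional entropy. The link between entropy and set size is classical for long sequences of independent pairs (Slepian and Wolf, 1973; Ahlswede, 1979), and Xu et al. (2026) give a recent Bayesian version. Maximum entropy is also known to solve minimax problems under logarithmic loss (Grünwald and Dawid, 2004). We show that it governs frequentist confidence sets in a single experiment, with no product structure on the parameter space. Under convexity, a nearly maximizing prior is log-concave and can be used without ever being tabulated.

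Section 2 gives the formula for the minimax size. Section 3 constructs the prior, and Section 4 turns it into an algorithm. Section 5 treats ellipsoids, Section 6 concludes, and Section 7 contains the proofs.

## 2 Preliminaries

The data $X$ have distribution $\mathbb P_\theta$, $\theta\in\Theta$, with jointly measurable density $f_\theta(x)$ relative to a $\sigma$-finite measure $\mu$. We want a confidence set for $\psi(\theta)$, where $\psi$ maps $\Theta$ measurably onto $\Psi$. If there are no nuisance parameters, $\psi$ is the identity. All spaces are standard Borel, and size is measured by a finite nonzero measure $\nu$ on $\Psi$.

A *decision function* $d(\eta,x)\in[0,1]$ is the probability that $\eta\in\Psi$ is included when $X=x$. Fix $\alpha\in(0,1)$. Let $\mathcal D_\alpha$ contain the decision functions with $\mathbb E_\theta\, d(\psi(\theta),X)\ge1-\alpha$ for every $\theta$. The size of $d$ at $x$ and the minimax expected size are

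$$|d|(x)\equiv\int d(\eta,x)\,\nu(d\eta),\qquad \mathbf R^*\equiv\inf_{d\in\mathcal D_\alpha}\sup_{\theta\in\Theta}\mathbb E_\theta|d|(X).$$

Throughout, $Z$ is a standard normal vector with density $\phi$. Constants $C$ are universal, constants $C_\alpha$ depend only on $\alpha$, and both may change from line to line.

### 2.1 Size-Entropy Duality

Let $\Pi$ be the set of priors under which $\psi(\theta)$ has a bounded $\nu$-density. For $\pi\in\Pi$, let $q_\pi(\eta,x)$ be the joint density of $(\psi(\theta),X)$ and $m_\pi(x)$ the marginal density of $X$. The negative log posterior density at the truth is

$$\ell_\pi(\theta,x)\equiv-\log\frac{q_\pi(\psi(\theta),x)}{m_\pi(x)}.$$

Its mean under the joint law of $(\theta,X)$ is the conditional entropy $h(\pi)$. Since $\mathbb E e^{\ell_\pi}\le\nu(\Psi)$, the positive part of $\ell_\pi$ is integrable and $h(\pi)\le\log\nu(\Psi)$. Define the *maximal entropy* and the *dispersion* by

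$$H\equiv\sup_{\pi\in\Pi}h(\pi),\qquad D\equiv\sup_{\pi\in\Pi}\int \mathrm{Var}_\theta\big(\ell_\pi(\theta,X)\big)\,\pi(d\theta).$$

The variance is taken with $\theta$ fixed, so $D$ reflects only the noise in the data.

**Theorem 1.** *If $D<\infty$, then $H$ is finite and*

$$H-\frac{2+\sqrt D}{1-\alpha}-\log\frac2{1-\alpha}\ \le\ \log\mathbf R^*\ \le\ H+\sqrt{\frac{2D}\alpha}+\log\frac2\alpha. \tag{1}$$

*Moreover, some $d\in\mathcal D_\alpha$ has $\log|d|(x)$ at most the right side of (1) for every $x$.*

*Proof.* See Section 7.1. $\square$

### 2.2 Bounding the Dispersion

In standard models, $D$ is at most an effective number of parameters.

**Lemma 1.** *The following hold for any $\Theta$, $\psi$ and $\nu$, and any bounded measurable $F:\Theta\to\mathbb R^N$.*

1. *If $X\sim \mathcal N(F(\theta),I)$, then $D\le\inf_{\widehat F}\sup_\theta\mathbb E_\theta|\widehat F(X)-F(\theta)|^2\le N$.*
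2. *If $X\sim\mathcal N(F(\theta),\Sigma(\theta))$ with $I\preceq\Sigma(\theta)\preceq\kappa I$, then $D\le\kappa N$.*
3. *Suppose $X$ consists of $N$ i.i.d. observations whose log likelihood ratios are each bounded in absolute value by $b$. Then $D\le(2+b)N\varrho$, where $\varrho$ is the minimax Kullback-Leibler risk for estimating their density from $N-1$ observations.*

*Proof.* See Section 7.2. $\square$

Thus the minimax radius for a $p$-dimensional parameter is $(1+o(1))e^{H/p}$ whenever $D=o(p^2)$. This allows nonlinear forward maps, nonconvex constraints and nuisance parameters. The order $\sqrt D$ in (1) cannot be improved; see Section 7.1.

## 3 The Fixed-Point Approach

From now on, $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior, $\psi$ is the identity, $\nu$ is Lebesgue measure, and

$$X=A\theta+Z.$$

The matrix $A$ may be singular. We may take it to be $p\times p$, by projecting $X$ onto a $p$-dimensional subspace containing the range of $A$, or by appending independent noise. Neither operation changes $\mathbf R^*$. Theorem 1 and Lemma 1 give

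$$|\log\mathbf R^*-H|\le C_\alpha\sqrt p. \tag{2}$$

Fix $\gamma\in(0,1/2]$, and set $\beta=1-\gamma$ and $T=\lceil\gamma^{-1}\log\gamma^{-1}\rceil$. Let $\pi_1$ be the uniform density on $\Theta$. Write $m_t$ for the marginal density of $X$ under $\pi_t$, and define

$$\pi_{t+1}(\theta)\ \propto\ \exp\{\beta\,\mathbb E_\theta\log m_t(X)\},\qquad\theta\in\Theta. \tag{3}$$

This is a damped relative of the capacity iteration of Blahut (1972). To test a parameter value with mean $\xi=A\eta$, we use the statistic

$$S(\xi,x)\equiv\tfrac12\big(|x-\xi|^2-p\big)+\beta\big(\log m_T(x)-\mathbb E\log m_T(\xi+Z)\big).$$

It is a centered log likelihood ratio against the tempered mixture $m_T^\beta$.

**Theorem 2.** *Every $\pi_t$ is log-concave, and $H-2\gamma p\le h(\pi_T)\le H$. For every $x$,*

$$\log\int_\Theta e^{-S(A\eta,x)}\,d\eta\ \le\ h(\pi_T)+2\gamma p-\frac\gamma2|\nabla\log m_T(x)|^2. \tag{4}$$

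*Proof.* See Section 7.3. $\square$

The number of iterations does not depend on $p$, $A$ or $\Theta$. The negative term in (4) will pay for the randomness of simulated critical values.

## 4 Implementation by Posterior Sampling

The algorithm explores $\Theta$ through one subroutine. A call to $\mathrm{Draw}(y,\sigma^2)$ samples $\theta$ from the density proportional to $\exp\{-|y-A\theta|^2/2\sigma^2\}$ on $\Theta$, and returns $A\theta$. This is a draw from the ordinary flat-prior posterior for data $y$ and noise variance $\sigma^2$. Set

$$r=\lceil8/\gamma\rceil,\quad n=\lceil2r/\alpha\rceil,\quad k=\lceil K_\alpha(n+1)T^2/\gamma^2\rceil,\quad\delta=1/k,\quad J=\lceil2k\log(kT)\rceil,$$

where $K_\alpha\ge1$ is a constant specified in Section 7.4. Every step below uses fresh randomness.

### 4.1 Estimating the Score

The following recursion estimates $\nabla\log m_t(x)$. Its inner loop is a linearized form of the proximal sampler of Lee et al. (2021).

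**The routine $\mathrm{Score}(t,x)$.** If $t=0$, return $0$. Otherwise:

1. Set $\xi_0=\mathrm{Draw}(x,1)$.
2. For $j=1,\dots,J$, generate standard normal $Z,Z_1,\dots,Z_k$ and set
$$y=\xi_{j-1}+\sqrt\delta Z,\qquad \widehat g=\frac\beta k\sum_{i=1}^k\mathrm{Score}(t-1,y+Z_i),$$
$$\xi_j=\mathrm{Draw}\Big(\frac{y+\delta(x+\widehat g)}{1+\delta},\ \frac\delta{1+\delta}\Big).$$
3. Perform steps 1 and 2 independently $k$ times, and return the average of $\xi_J-x$.

### 4.2 Testing a Parameter Value

Integrating the score along a segment estimates $S$, up to a term that depends only on $\xi$:

$$\widehat S(\xi,x)\equiv\tfrac12|x-\xi|^2+\frac\beta k\sum_{i=1}^k\Big\langle\mathrm{Score}\big(T,\xi+\tfrac ik(x-\xi)\big),\,x-\xi\Big\rangle.$$

We calibrate it by a Monte Carlo rank test, an idea due to Dwass (1957). Define $\rho$ by

$$\mathbb P(|Z|\le\rho)\Big(1-\frac r{n+1}\Big)=1-\alpha. \tag{5}$$

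**The test of $\eta\in\Theta$, given data $x$.**

1. Set $\xi=A\eta$. If $|x-\xi|>\rho$, exclude $\eta$ and stop.
2. Generate standard normal $Z_1,\dots,Z_n$, each conditioned to have length at most $\rho$.
3. Compute $\widehat S(\xi,x)$ and $\widehat S(\xi,\xi+Z_i)$ for $i=1,\dots,n$.
4. Include $\eta$ unless $\widehat S(\xi,x)$ is among the $r$ largest of these $n+1$ values, with ties broken at random.

Let $\widehat d(\eta,x)$ be the probability of inclusion. Using a common random seed for all $\eta$ gives a random confidence set with decision function $\widehat d$.

**Theorem 3.** *For every $p$, $A$, $\Theta$ and $\gamma\in(0,1/2]$:*

1. *The coverage probability of $\widehat d$ is exactly $1-\alpha$ at every $\theta\in\Theta$.*
2. *For every $x$, $\ |\widehat d|(x)\le\exp\{C_\alpha(\gamma p+1/\gamma)\}\,\mathbf R^*$.*
3. *A test makes at most $\exp\{C_\alpha\gamma^{-1}\log^2\gamma^{-1}\}$ calls to* Draw.

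*Proof.* See Section 7.4. $\square$

The benchmark $\mathbf R^*$ is the minimax risk over all of $\Theta$ and all valid procedures, however expensive.

### 4.3 Computational Cost

Suppose $\Theta$ is given by a membership oracle, contains a known ball of radius $a$, and has diameter at most $b$. We use the following result of Lovász and Vempala (2006, 2007). If $V$ is convex and $L$-Lipschitz on $\Theta$, one can generate a point of $\Theta$ whose law is within total variation $\zeta$ of the density proportional to $e^{-V}$. The time is polynomial in $p$, $\log(b/a)$, $\log(2+Lb)$ and $\log(1/\zeta)$. We work in the real-number model, with normal variates and chi-square quantiles available.

**Corollary 1.** *There is a procedure $d$ with coverage exactly $1-\alpha$ such that, for all large $p$ and all $A$ and $\Theta$,*

$$\sup_x\big(|d|(x)/\mathbf R^*\big)^{1/p}\le1+\frac{C_\alpha}{\sqrt{\log p}}.$$

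*It tests a parameter value using $p^{o(1)}$ approximate posterior draws, in expected time polynomial in $p$, $\log(b/a)$ and $\log(2+b\|A\|)$.*

*Proof.* See Section 7.5. $\square$

## 5 Example: Ellipsoidal Constraints

An affine change of parameter turns an ellipsoid into the unit ball and multiplies all volumes by a constant. The following analogue of Pinsker's theorem therefore covers every ellipsoid.

**Corollary 2.** *Let $\Theta$ be the unit ball and let $A$ have singular values $a_1,\dots,a_p$. Choose $\tau>0$ and $s_i>0$ so that $s_i(1+a_i^2s_i)=\tau$ for all $i$ and $\sum_i s_i=1$. Then*

$$\Big|\log\mathbf R^*-\frac12\sum_{i=1}^p\log\frac{2\pi e\,s_i}{1+a_i^2s_i}\Big|\le C_\alpha\sqrt p.$$

*Proof.* See Section 7.5. $\square$

For instance, let $A=I$ and $\Theta=\{|\theta|^2\le3p/2\}$. After rescaling, Corollary 2 gives $(\mathbf R^*)^{2/p}\to2\pi e\cdot\frac35$. We compare three familiar constructions with this value.

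*The chi-square region.* At $\theta=0$ we have $|X|^2/p\to1$. For $0<c<\sqrt{3/2}$, the cap $\{\eta\in\Theta:\langle\eta,X\rangle\ge c\sqrt p\,|X|\}$ has volume $[2\pi e(\frac32-c^2)+o(1)]^{p/2}$. On this cap, $|X-\eta|^2/p\le\frac52-2c+o_P(1)$. So with probability tending to one, the usual ball intersected with $\Theta$ contains the cap whenever $c>3/4$. Its expected volume is at least $(5/4-o(1))^p\,\mathbf R^*$.

*The likelihood ratio region.* The ordering of Feldman and Cousins (1998) uses the statistic $|X-\eta|^2-\mathrm{dist}(X,\Theta)^2$. Under any $\eta\in\Theta$ we have $|X|^2/p\le\frac52+o_P(1)$, so the critical value is at least $p[1-(\sqrt{5/2}-\sqrt{3/2})^2-o(1)]$, uniformly in $\eta$. At $\theta=0$ the region therefore contains the cap with $c=0.814$, with probability tending to one. Its expected volume exceeds $1.18^p\,\mathbf R^*$ for large $p$.

*A finite set of vertices.* Let the vertices of $\Gamma$ be point masses at $\theta_1,\dots,\theta_M$, with $\log M=o(p)$. Put $z=\sqrt{2\log(M/\alpha)}$, and include $\eta$ when $\langle X-\eta,\theta_i-\eta\rangle\le z|\theta_i-\eta|$ for all $i$. This rule is valid by the union bound. With $\Phi$ the normal distribution function, its risk at each $\theta_i$ is at most $\int_{\mathbb R^p}\Phi(z-|v|)\,dv=(2\pi+o(1))^{p/2}$. Hence the $\Gamma$-minimax risk is below $0.79^p\,\mathbf R^*$ for large $p$, wherever the vertices are placed.

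## 6 Conclusion

The precision attainable by a frequentist confidence set in high dimension is determined by one Bayesian quantity, the maximal conditional entropy. In linear Gaussian models with convex constraints, that precision can be reached in polynomial time, with exact coverage, from ordinary posterior draws.

The results have limits. They are sharp for the radius, and do not give the volume to within a factor $1+o(1)$. The number of draws is free of the dimension but grows very quickly as $\gamma$ decreases, so Theorem 3 establishes tractability and is not yet a practical code. The regret criterion and the truth-dependent size measures of SS are not treated here.

## 7 Supplemental Material: Proofs

### 7.1 Proof of Theorem 1

Write $\bar\ell_\pi(\theta)=\mathbb E_\theta\ell_\pi(\theta,X)$. It is finite $\pi$-a.e. because $D<\infty$. The dispersion controls $\ell_\pi-\bar\ell_\pi$. The next lemma shows that the maximality of $H$ controls $\bar\ell_\pi$.

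**Lemma 2.** *Let $\pi\in\Pi$ and $\pi(B)>0$, and let $\pi_B$ be $\pi$ conditioned on $B$. Then*

$$h(\pi_B)\ge\int\bar\ell_\pi\,d\pi_B+\log\pi(B). \tag{6}$$

*Consequently $H$ is finite, and $\pi\{\bar\ell_\pi>H+t\}\le e^{-t}$ for all $t$.*

*Proof.* We have $\pi_B\in\Pi$ and $\pi(B)q_{\pi_B}\le q_\pi$ a.e. Hence, almost surely under the joint law defined by $\pi_B$,

$$\ell_{\pi_B}\ge\ell_\pi+\log\pi(B)+\log(m_{\pi_B}/m_\pi).$$

The expectation of the last term is a Kullback-Leibler divergence, so it is nonnegative. This proves (6). Taking $B=\{\bar\ell_\pi>c\}$ gives $H\ge c+\log\pi(B)$, which proves the rest. $\square$

*Upper bound.* Let $s$ be the right side of (1). By Lemma 2 and Chebyshev's inequality, $\mathbb P(\ell_\pi>s)\le\alpha/2+\alpha/2$ for every $\pi\in\Pi$. So the set where the posterior density is at least $e^{-s}$ has Bayes coverage at least $1-\alpha$. Its size is at most $e^s$.

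Let $\mathcal K$ be the set of $d\in L_\infty(\nu\times\mu)$ with $0\le d\le1$ and $|d|(x)\le e^s$ a.e. It is convex and weak-star compact. The Bayes coverage $\iint d\,q_\pi$ is affine in each of $d$ and $\pi$, and weak-star continuous in $d$. For such a payoff, the minimax theorem (Fan, 1953) gives

$$\max_{d\in\mathcal K}\inf_{\pi\in\Pi}\iint d\,q_\pi=\inf_{\pi\in\Pi}\max_{d\in\mathcal K}\iint d\,q_\pi\ge1-\alpha.$$

Take a Borel version of a maximizer, set to zero on the null set of $x$ where the size bound fails. Let $B$ be the Borel set of $\theta$ at which it undercovers.

Suppose the analytic set $\psi(B)$ had positive $\nu$-measure. The Jankov-von Neumann theorem provides a universally measurable right inverse of $\psi$, from $\psi(B)$ into $B$. It carries the normalized restriction of $\nu$ to a prior in $\Pi$ concentrated on $B$, contradicting the last display. So $\psi(B)$ lies in a Borel $\nu$-null set. Setting $d=1$ there gives a member of $\mathcal D_\alpha$ with the same size.

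*Lower bound.* Let $d\in\mathcal D_\alpha$, $\pi\in\Pi$ and $s\in\mathbb R$. Splitting according to whether $q_\pi>e^{-s}m_\pi$ gives

$$1-\alpha\le\iint d\,q_\pi\le\mathbb P(\ell_\pi<s)+e^{-s}\sup_\theta\mathbb E_\theta|d|(X). \tag{7}$$

Choose $\pi$ with $h(\pi)\ge H-\epsilon$. Lemma 2 gives $\mathbb E(\bar\ell_\pi-H)_+\le1$, and therefore $\mathbb E(H-\bar\ell_\pi)_+\le1+\epsilon$. Also,

$$\mathbb E(\bar\ell_\pi-\ell_\pi)_+=\tfrac12\mathbb E|\bar\ell_\pi-\ell_\pi|\le\tfrac12\sqrt D.$$

Take $s=H-(2+2\epsilon+\sqrt D)/(1-\alpha)$. Markov's inequality gives $\mathbb P(\ell_\pi<s)\le(1-\alpha)/2$, so (7) gives $\mathbf R^*\ge e^s(1-\alpha)/2$. Let $\epsilon\to0$. $\square$

*Sharpness.* Let $X=\theta+Z$ in $\mathbb R^p$ and $\alpha<1/2$. Then $D\le p$ and $H\le\frac p2\log2\pi e$. Let $\Theta$ be a ball whose radius tends to infinity, with $\pi$ uniform. Then $\ell_\pi$ converges in law to $\frac12|Z|^2+\frac p2\log2\pi$. By (7) and the central limit theorem, $\log\mathbf R^*-H$ is at least a positive multiple of $\sqrt p$ for large $p$ and large enough balls.

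### 7.2 Proof of Lemma 1

For parts 1 and 2, let $W=\nabla_x\log f_\theta(X)$, and take $\kappa=1$ in part 1. Differentiating the Gaussian mixtures gives

$$\nabla_x\ell_\pi=\mathbb E[W\mid X]-\mathbb E[W\mid\psi(\theta),X].$$

By the Gaussian Poincaré inequality and Jensen's inequality,

$$\int\mathrm{Var}_\theta(\ell_\pi)\,\pi(d\theta)\le\kappa\,\mathbb E|\nabla_x\ell_\pi|^2\le\kappa\,\mathbb E\big|W-\mathbb E[W\mid X]\big|^2.$$

In part 1, $W=F(\theta)-X$, so the last expectation is the Bayes risk for estimating $F(\theta)$. It is at most the minimax risk. In part 2, it is at most $\mathbb E|W|^2=\mathbb E\,\mathrm{tr}\,\Sigma(\theta)^{-1}\le N$.

For part 3, let $\ell^{(i)}$ be $\ell_\pi$ computed from the sample $X_{-i}$ that omits observation $i$. By Bayes' rule, $Y_i=\ell^{(i)}-\ell_\pi$ is the log ratio of the density of $X_i$ given $(\psi(\theta),X_{-i})$ to its density given $X_{-i}$. Hence $|Y_i|\le b$ and $\mathbb Ee^{-Y_i}=1$. For $y\le b$ we have $y^2\le(2+b)(y-1+e^{-y})$. The Efron-Stein inequality, applied given $\theta$, therefore yields

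$$\int\mathrm{Var}_\theta(\ell_\pi)\,\pi(d\theta)\le\sum_i\mathbb EY_i^2\le(2+b)\sum_i\mathbb EY_i.$$

In terms of mutual information, $\mathbb EY_i=I(\psi(\theta);X_i\mid X_{-i})\le I(\theta;X_i\mid X_{-i})$. The last quantity is the Bayes Kullback-Leibler risk, which is at most $\varrho$. $\square$

### 7.3 Proof of Theorem 2

Write $\bar u(\xi)=\mathbb Eu(\xi+Z)$, and let $\mathbb E_t$ denote integration against $m_t$. Set

$$c=\log\max_x\int_\Theta\phi(x-A\theta)\,d\theta,\qquad c'=c+\tfrac p2\log2\pi e.$$

Define $u_0=0$ and

$$u_t(x)=\log\int_\Theta\phi(x-A\theta)\,e^{\beta\bar u_{t-1}(A\theta)}\,d\theta-c.$$

By induction, $\pi_t\propto e^{\beta\bar u_{t-1}(A\theta)}$ and $m_t=e^{u_t}/M_t$, where $M_t=\int e^{u_t}$. The recursion preserves order and $\max u_1=0$, so $u_{t+1}\le u_t$ for all $t$.

Marginals of log-concave functions are log-concave (Prékopa's theorem), so every $u_t$ is concave and every $\pi_t$ is log-concave. Let $Q_{t,x}$ be the posterior law of $A\theta$ under $\pi_t$. Then

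$$\nabla u_t(x)=\int\xi\,Q_{t,x}(d\xi)-x,\qquad-I\preceq\nabla^2u_t\preceq0, \tag{8}$$

where the lower bound holds because $I+\nabla^2u_t$ is the covariance of $Q_{t,x}$. Taking the expectation of the log posterior density gives

$$h(\pi_t)=c'+\mathbb E_t[u_t-\beta u_{t-1}]. \tag{9}$$

Let $x_0$ maximize $u_t$. Concavity gives $u_t(x_0)-u_t(x)\le\langle\nabla u_t(x),x_0-x\rangle$. Integrating by parts against $m_t$ yields the known bound (see Bobkov and Madiman, 2011)

$$\max u_t\le\mathbb E_tu_t+p. \tag{10}$$

Let $\Delta_t=\mathbb E_t[u_{t-1}-u_t]$. By (10), $\Delta_1\le p$. Two applications of Jensen's inequality give

$$\Delta_{t+1}\le\log\mathbb E_{t+1}e^{u_t-u_{t+1}}=\log\frac{M_t}{M_{t+1}}=-\log\int e^{\beta(\bar u_t-\bar u_{t-1})(A\theta)}\pi_t(\theta)\,d\theta\le\beta\Delta_t.$$

Hence $\beta\Delta_T\le\beta^Tp\le\gamma p$. By (9) and (10),

$$h(\pi_T)=c'+\gamma\,\mathbb E_Tu_T-\beta\Delta_T\ge c'+\gamma\max u_T-2\gamma p.$$

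By the definition of $S$,

$$\log\int_\Theta e^{-S(A\eta,x)}d\eta=c'+u_{T+1}(x)-\beta u_T(x)\le c'+\gamma u_T(x).$$

By (8),

$$\max u_T\ge u_T(x+\nabla u_T(x))\ge u_T(x)+\tfrac12|\nabla u_T(x)|^2.$$

The last three displays prove (4).

Finally, let $\pi\in\Pi$. Its conditional entropy is at most the cross-entropy of the conditional density proportional to $e^{-S(A\eta,x)}$. Since $\mathbb E_\theta S(A\theta,X)=0$, (4) gives $h(\pi)\le h(\pi_T)+2\gamma p$. $\square$

We record one consequence. Equations (9) and (10) with $t=1$ give $c'\le H+p$. So for every $x$,

$$\nu\{\eta\in\Theta:|x-A\eta|\le\rho\}\le(2\pi)^{p/2}e^{\rho^2/2+c}\le e^{H+(\rho^2+p)/2}. \tag{11}$$

### 7.4 Proof of Theorem 3

For a random vector $Y$, write $\|Y\|=(\mathbb E|Y|^{2p})^{1/(2p)}$. Let $\mathcal W$ be the associated Wasserstein distance. We use this high moment so that Monte Carlo failures are exponentially rare in $p$.

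Let $\lambda$ be the image under $A$ of Lebesgue measure on $\Theta$. It is log-concave and compactly supported. For a function $V$, let $\lambda_V$ be the probability measure proportional to $e^{-V}\lambda$. The next lemma follows from a standard synchronous coupling; compare Khudiakova et al. (2024).

**Lemma 3.** *Let $V$ and $V'$ be smooth, with bounded Hessians that are at least $\kappa I$, where $\kappa>0$. If $Y\sim\lambda_V$, then*

$$\mathcal W(\lambda_V,\lambda_{V'})\le\kappa^{-1}\|\nabla V(Y)-\nabla V'(Y)\|.$$

*Proof.* First replace $\lambda$ by its convolution with $\mathcal N(0,\epsilon I)$, whose log density is concave with bounded Hessian. Let $Y_t$ and $Y'_t$ be stationary Langevin diffusions for the two measures, driven by the same Brownian motion. Strong convexity gives

$$|Y_t-Y_t'|\le e^{-\kappa t}|Y_0-Y_0'|+\int_0^te^{-\kappa(t-s)}|\nabla V(Y_s)-\nabla V'(Y_s)|\,ds.$$

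Take norms and let $t\to\infty$. Now let $\epsilon\to0$. For continuous $f$ of polynomial growth, $fe^{-V}$ and $fe^{-V'}$ are bounded and continuous, so both sides of the inequality converge. $\square$

**Lemma 4.** *Let $Y_1,\dots,Y_k\in\mathbb R^p$ be i.i.d., each a 1-Lipschitz function of a standard normal vector. Then*

$$\Big\|\frac1k\sum_iY_i-\mathbb EY_1\Big\|\le C\sqrt{p/k}.$$

*This applies to $Y_i=\nabla u_t(y+Z_i)$ and to $Y_i\sim Q_{t,x}$.*

*Proof.* Each coordinate of $Y_1$ has variance at most one, so the length of the centered average has mean at most $\sqrt{p/k}$. This length is a $k^{-1/2}$-Lipschitz function of the normal vectors, and Gaussian concentration gives the bound.

The first application follows from (8). For the second, $Q_{t,x}$ has a log-concave density relative to the standard normal law on the range of $A$. Every such law is a 1-Lipschitz image of that normal law (Caffarelli, 2000). $\square$

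**Lemma 5.** *For $t\le T$, $\ E_t\equiv\sup_x\|\mathrm{Score}(t,x)-\nabla u_t(x)\|\le Ct\sqrt{p/k}$.*

*Proof.* Clearly $E_0=0$. For $t\ge1$ put $g=\beta\bar u_{t-1}$. Then $-I\preceq\nabla^2g\preceq0$, and $Q_{t,x}=\lambda_V$ with $V(\xi)=\frac12|x-\xi|^2-g(\xi)$.

*The starting point.* Let $b_t=\max_{\xi\in A\Theta}|\nabla u_t(\xi)|$. For $\theta_0\in\Theta$, apply the divergence theorem on $\Theta$ to the field $(\theta-\theta_0)e^{-|A(\theta-\theta_0)|^2/2}$. The boundary term is nonnegative by convexity, so

$$\int|\xi-A\theta_0|^2\,Q_{1,A\theta_0}(d\xi)\le p.$$

Thus $b_1\le\sqrt p$. On $A\Theta$ we have $|\nabla g|\le b_{t-1}+\sqrt p$, so Lemma 3 gives $\mathcal W(Q_{t,x},Q_{1,x})\le b_{t-1}+\sqrt p$ for every $x$. By (8), $b_t\le b_{t-1}+2\sqrt p$. It follows that

$$\mathcal W(Q_{t,x},Q_{1,x})\le2t\sqrt p. \tag{12}$$

*The coupling.* Compare the inner loop with an ideal chain started at $\xi_0^*\sim Q_{t,x}$. The ideal chain sets $y^*=\xi_{j-1}^*+\sqrt\delta Z$, using the same $Z$ as the algorithm. It then draws $\xi_j^*$ from $\lambda_{V^*}$, where

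$$V^*(\xi)=\tfrac12|x-\xi|^2+\tfrac1{2\delta}|y^*-\xi|^2-g(\xi).$$

This is the conditional law of $\xi_{j-1}^*$ given $y^*$. Hence $\xi_j^*\sim Q_{t,x}$, and $y^*-\xi_j^*$ is distributed as $\sqrt\delta Z$. The algorithm draws $\xi_j$ from $\lambda_{V'}$, where

$$V'(\xi)=\tfrac12|x-\xi|^2+\tfrac1{2\delta}|y-\xi|^2-\langle\widehat g,\xi\rangle.$$

Couple $\xi_0$ and $\xi_0^*$ optimally. At each step, couple $\xi_j$ and $\xi_j^*$ optimally given everything generated before them. Put $e_j=\|\xi_j-\xi_j^*\|$. Apply Lemma 3 conditionally, with $\kappa=1+1/\delta$, and average the $2p$th powers. This gives

$$\begin{aligned}(1+\delta)e_j&\le\|y-y^*+\delta(\widehat g-\nabla g(\xi_j^*))\|\\&\le\|(y+\delta\nabla g(y))-(y^*+\delta\nabla g(y^*))\|+\delta\|\widehat g-\nabla g(y)\|+\delta\|y^*-\xi_j^*\|.\end{aligned}$$

The map $y\mapsto y+\delta\nabla g(y)$ is 1-Lipschitz, so the first norm is at most $e_{j-1}$. The second is at most $E_{t-1}+C\sqrt{p/k}$, by the triangle inequality and Lemma 4. The third is at most $C\sqrt{p/k}$.

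Iterating, and using (12) together with $(1+\delta)^{-J}\le1/(kT)$, we obtain $e_J\le E_{t-1}+C\sqrt{p/k}$. The $k$ ideal endpoints are i.i.d. with law $Q_{t,x}$. So (8) and Lemma 4 give $E_t\le E_{t-1}+C\sqrt{p/k}$. $\square$

We now prove the three parts of the theorem. Since $r/(n+1)\le\alpha/2$, equation (5) has a solution, and $1-\alpha\le\mathbb P(|Z|\le\rho)\le1-\alpha/2$. Markov's inequality gives $\rho^2\le2p/\alpha$.

*Coverage.* Suppose $\eta$ is the true value. Given $|X-\xi|\le\rho$, the $n+1$ values of $\widehat S$ are i.i.d., so the rank of the first is uniform. By (5), the coverage probability is $1-\alpha$.

*Cost.* Each level of the recursion makes $k(J+1)$ draws and $k^2J$ recursive calls. A test therefore makes at most $(n+1)k(3k^2J)^T$ draws. Since $n$, $k$ and $J$ are polynomial in $1/\gamma$, this proves part 3.

*Size.* Fix $x$ and $\xi=A\eta$ with $|x-\xi|\le\rho$. For any $x'$ with $|x'-\xi|\le\rho$, the statistic $\widehat S(\xi,x')$ estimates

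$$\tfrac12|x'-\xi|^2+\beta\big(u_T(x')-u_T(\xi)\big),$$

which differs from $S(\xi,x')$ by a function of $\xi$ alone. By (8), the Riemann sum contributes an error of at most $\rho^2/k$. So by Lemma 5 the total error has norm at most

$$\rho E_T+\rho^2/k\le L_\alpha Tp/\sqrt k$$

for a constant $L_\alpha\ge1$. Take $K_\alpha=L_\alpha^2e^{1+1/\alpha}$.

Call the test *accurate* if all $n+1$ errors are at most $\gamma p$ in absolute value. By Markov's inequality, it is inaccurate with probability at most

$$(n+1)\Big(\frac{L_\alpha^2T^2}{\gamma^2k}\Big)^p\le e^{-p(1+1/\alpha)}\le e^{-(\rho^2+p)/2}.$$

By (11), inaccurate tests contribute at most $e^H$ to $|\widehat d|(x)$.

Let $f(z)=S(\xi,\xi+z)$ and $s=S(\xi,x)-2\gamma p$. If an accurate test includes $\eta$, then $f(Z_i)\ge s$ for at least $r$ indices $i$. The $Z_i$ are independent, and each is conditioned on an event of probability at least $1-\alpha$. So this happens with probability at most

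$$\binom nr\Big(\frac{\mathbb P(f(Z)\ge s)}{1-\alpha}\Big)^r\le2^n(1-\alpha)^{-r}e^{-s}\big(\mathbb Ee^{f(Z)/r}\big)^r. \tag{13}$$

Put $G=|\nabla u_T(x)|=|\nabla\log m_T(x)|$. By (8), $\nabla f(z)=z+\beta\nabla u_T(\xi+z)$ is 1-Lipschitz and $|\nabla f(0)|\le G+\rho$. Hence

$$|\nabla f(z)|^2\le3(G^2+\rho^2+|z|^2).$$

The Maurey-Pisier inequality (Pisier, 1986) states that $\mathbb Ee^{F(Z)}\le\mathbb E\exp\{\pi^2|\nabla F(Z)|^2/8\}$ for smooth $F$ with $\mathbb EF(Z)=0$. Apply it to $f/r$. We have $3\pi^2/8\le4$, and $\mathbb Ee^{a|Z|^2}\le e^{2ap}$ for $0\le a\le1/4$. Therefore

$$r\log\mathbb Ee^{f(Z)/r}\le\frac4r(G^2+\rho^2+2p)\le\frac\gamma2(G^2+\rho^2+2p).$$

Insert this in (13) and integrate over $\eta$ using (4). The terms in $G^2$ cancel, leaving

$$|\widehat d|(x)\le e^H+2^n(1-\alpha)^{-r}\exp\{H+5\gamma p+\gamma\rho^2/2\}\le\exp\{H+C_\alpha(\gamma p+1/\gamma)\}.$$

Part 2 follows from (2), because $2\sqrt p\le\gamma p+1/\gamma$. $\square$

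### 7.5 Proofs of the Corollaries

*Proof of Corollary 1.* Take $\gamma=(\log p)^{-1/2}$ in Theorem 3. This gives the stated bound on the size, with at most $B=p^{o(1)}$ draws per test.

Replace Draw by the sampler of Section 4.3, with $\zeta=e^{-p(1+1/\alpha)}/B$. The coverage argument used only that the $n+1$ statistics are i.i.d., so coverage remains exact. The inclusion probability changes by at most $B\zeta$, and only when $|x-A\eta|\le\rho$. By (11), the size grows by at most $e^H$, which is absorbed in the bound.

Let $Z_{\max}$ be the largest length of a normal vector generated inside Score. Every argument of Score is within $\rho+2Z_{\max}$ of $A\Theta$, and every output is a point of $A\Theta$ minus the argument. So every center passed to Draw is within $C(b\|A\|+\rho+Z_{\max})$ of $A\Theta$, and every variance is at least $1/(k+1)$. The Lipschitz constants of the potentials are therefore polynomial in these quantities and $\|A\|$, and the bound on expected time follows. $\square$

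*Proof of Corollary 2.* After rotations, $A$ is diagonal. Put $v_i=s_i/(1+a_i^2s_i)$ and $H_0=\frac12\sum_i\log2\pi ev_i$. Let $\pi_0$ be the prior on $\mathbb R^p$ with independent $\mathcal N(0,s_i)$ coordinates. Its posterior has independent $\mathcal N(a_iv_ix_i,v_i)$ coordinates.

The function $\bar\ell_{\pi_0}$ is a constant plus $\sum_iv_i\theta_i^2/(2s_i^2)$, and $v_i/s_i^2=1/\tau$. Its $\pi_0$-average is $H_0$, so

$$\bar\ell_{\pi_0}(\theta)=H_0+\frac{|\theta|^2-1}{2\tau}.$$

This is at most $H_0$ on $\Theta$. Since entropy is at most cross-entropy, $H\le H_0$.

Under $\pi_0$, the variable $W=|\theta|^2-1$ is a centered Gaussian quadratic form, so $\mathbb EW^4\le15(\mathbb EW^2)^2$. Hölder's inequality gives $(\mathbb E|W|)^2\ge\mathbb EW^2/15$. Since $\mathbb EW_-=\frac12\mathbb E|W|$, the Cauchy-Schwarz inequality gives $\pi_0(\Theta)\ge1/60$. Also, $\mathbb EW^2=2\sum_is_i^2\le2p\tau^2$.

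The proof of (6) applies unchanged to $\pi_0$ with $B=\Theta$, and gives

$$H\ge H_0-\frac{60\,\mathbb E|W|}{2\tau}-\log60\ge H_0-C\sqrt p.$$

The corollary now follows from (2). $\square$
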